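# Near-optimal rates of universality for empirical risk minimization with smooth losses and block dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the minimum of a regularized empirical risk in a linear model with its value under Gaussian covariates of the same covariance. The dimension is $p=O(n)$, the normalized covariance is bounded, and the parameter ranges over an arbitrary subset of a fixed cube. The loss is Lipschitz with curvature bounded above, and no convexity is assumed. If the covariates consist of independent blocks of size at most $d$ that are sub-exponential vectors after whitening, the error is $O(\sqrt{d/n}\,\log^{5/2}n)$. If only the coordinates are sub-exponential and the covariance is well conditioned, it is $O(dn^{-1/2}\log^{5/2}n)$. Both rates are optimal up to the logarithm, and the previously known rate was $n^{-1/6}$ even for $d=1$. For non-smooth Lipschitz losses we obtain the square roots of these bounds. The proof rests on a divergence inequality for soft minima that is uniform in the temperature.

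## 1. Introduction

Suppose that $n$ independent observations satisfy
$$Y_i=X_i^\top\theta_0+\xi_i,$$
where $X_i\in\mathbb R^p$ is centered with covariance $\Sigma/n$, the noise is independent of the covariates, and $p=O(n)$. In the variable $w=\theta-\theta_0$, a regularized estimator minimizes
$$H(w,\mathbf X)=\frac1n\sum_{i=1}^n\ell_0(\xi_i-X_i^\top w)+R(w).\tag{1}$$
Universality means that the minimum changes little when the design $\mathbf X$ is replaced by a Gaussian design $\mathbf G$ with the same covariance. This paper asks how large the change can be.

Universality is what justifies using exact Gaussian formulas on other data [8, 13]. To locate the estimator, one compares the global minimum with the minimum over an exceptional set, which is usually not convex. The basic problem is therefore to compare minima over an *arbitrary* subset of a cube.

Han and Shen [7] solved this problem for independent entries with error $n^{-1/6}$, up to logarithms, and remarked that the exponent need not be optimal. Lahiry and Sur [9] introduced block dependence for the Lasso and ridge regression. Tsuda and Imaizumi [17] extended the general comparison to blocks of size $d$, with leading error $d^{2/3}n^{-1/6}$. Montanari and Saeed [12] allow more general dependence within sub-Gaussian rows, and their conclusion is asymptotic. The recent works [11, 18] treat strongly convex problems.

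If the parameter set is a single point, the problem reduces to the scalar central limit theorem for $X_i^\top w$. We prove that, for smooth Lipschitz losses, the worst-case rate over arbitrary sets equals this scalar rate up to a logarithmic factor. The table compares the bounds for a fixed cube, omitting logarithms.

| Cost | Design | Bound in [7, 17] | This paper |
|---|---|---|---|
| Smooth Lipschitz loss | sub-exponential blocks | $d^{2/3}n^{-1/6}$ | $\sqrt{d/n}$ (optimal) |
| Smooth Lipschitz loss | sub-exponential coordinates | $d^{2/3}n^{-1/6}$ | $d/\sqrt n$ (optimal) |
| Huber loss | sub-exponential, $d=1$ | $n^{-1/42}$ | $n^{-1/2}$ |
| Absolute loss | sub-exponential, $d=1$ | $n^{-1/42}$ | $n^{-1/4}$ |
| Gordon's min–max | sub-exponential, $d=1$ | $n^{-1/6}$ | $n^{-1/4}$ |

The earlier bounds need only finitely many moments. Corollary 10 treats that setting.

The exponent $1/6$ comes from the Lindeberg method [3]. A soft minimum at inverse temperature $\beta$ has bias about $1/\beta$, and its third derivatives produce an error $\beta^2n^{-1/2}$. Our estimate does not depend on $\beta$. It uses the fact that, for fixed $w$, the gradient of the risk with respect to the design has rank one. As a result, certain vector fields of full rank have expected divergence as small as if they had rank one (Lemma 4).

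For suprema of *linear* processes, Talagrand [15] and Sharma [14] give comparisons corresponding to the rate $n^{-1/4}$. Recent central limit theorems over rectangles reach nearly $n^{-1/2}$ for degenerate covariances [4, 10]. These results concern maxima of linear forms and do not cover (1). Indeed, for a convex loss the minimum of (1) is in general neither convex nor concave in $\mathbf X$. Tsuda and Imaizumi [17] also discuss obstacles to importing such results.

Several ingredients are borrowed. Integration by parts under a Gibbs measure is standard in spin glass theory [15]. Expressing the error through second derivatives follows the Stein kernel method [5], and our interpolation is related to zero biasing [6]. The splitting of a matrix into parts tangent and normal to a rank-one matrix is familiar from matrix completion [2].

### 1.1. Notation

For vectors, $|\cdot|$ is the Euclidean norm, $|\cdot|_q$ is the $\ell_q$ norm, and $\circ$ is the entrywise product. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius product. For a random variable $U$, $\|U\|_q$ is its $L^q$ norm and $\|U\|_{\psi_1}=\inf\{t>0:Ee^{|U|/t}\le2\}$. Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $\gamma$ and $M$ in Assumption 1.

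## 2. Setup with block dependence

### 2.1. Risk minimization

We condition on the noise throughout. We allow costs more general than (1), namely
$$H(w,\mathbf X)=\frac1n\mathcal L_w(\mathbf Xw),\qquad \Phi_S(\mathbf X)=\inf_{w\in S}H(w,\mathbf X).$$
Here $\mathbf X$ has rows $X_i^\top$, the set $S\subset[-L,L]^p$ is nonempty, and $\mathcal L_w:\mathbb R^n\to\mathbb R$ may depend on $w$ in any way. We always assume $\inf_{w\in S}\mathcal L_w(0)>-\infty$.

### 2.2. Basic assumptions

**Assumption 1.** For constants $\gamma,M\ge1$, we have $n\ge3$ and $p\le\gamma n$. The rows $X_i$ are i.i.d. and centered with covariance $\Sigma/n$, where $\Sigma$ is positive definite and $\|\Sigma\|\le M$.

**Assumption 2.** There are $L_0>0$ and $\Lambda\ge0$ such that, for every $w$:

1. $|\mathcal L_w(y)-\mathcal L_w(y')|\le L_0|y-y'|_1$ for all $y,y'$;
2. $y\mapsto\mathcal L_w(y)-\frac\Lambda2|y|^2$ is concave.

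For (1), Assumption 2 holds when $\ell_0$ is $L_0$-Lipschitz and $\ell_0'$ is $\Lambda$-Lipschitz. Examples are the Huber, log-cosh, Cauchy and Tukey losses. The regularizer need only be bounded below on $S$.

### 2.3. Dependence structure

**Assumption 3.** There is a partition $B_1,\dots,B_k$ of $\{1,\dots,p\}$, with cells of size at most $d$, such that the subvectors $X_{1,B_1},\dots,X_{1,B_k}$ are mutually independent.

Then $\Sigma$ is block diagonal, with blocks $\Sigma_j$. We measure the influence of one block by
$$\delta=\max_{j\le k}\max\Big\{\sup_{|w|_\infty\le1}\|\langle X_{1,B_j},w\rangle\|_{\psi_1},\ \big\||\Sigma_j^{-1/2}X_{1,B_j}|\big\|_{\psi_1}\Big\}.$$
Since $EU^2\le2\|U\|_{\psi_1}^2$, we always have $\delta\ge(2n)^{-1/2}$.

**Example 1.** In the following two cases, constants also depend on $K$.

(a) *Sub-exponential blocks.* If $\|\langle\sqrt n\,\Sigma_j^{-1/2}X_{1,B_j},y\rangle\|_{\psi_1}\le K|y|$ for all $j$ and $y$, then $\delta\lesssim\sqrt{d/n}$.

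(b) *Sub-exponential coordinates.* If $\|\sqrt nX_{1,l}\|_{\psi_1}\le K$ for all $l$, and $\|\Sigma^{-1}\|\le K$, then $\delta\lesssim d/\sqrt n$.

In both cases the second term in $\delta$ is bounded using $\||U|\|_q^2\le\sum_l\|U_l\|_q^2$ for $q\ge2$.

## 3. Main result of universality

### 3.1. Gaussian counterpart

Let $\mathbf G$ have i.i.d. rows with law $N(0,\Sigma/n)$. It is block dependent with the same partition, and its value of $\delta$ is at most a universal multiple of that of $\mathbf X$. Put
$$\varepsilon_n=\delta\log^{5/2}n.$$

### 3.2. Universality of empirical risk

**Theorem 1.** *Under Assumptions 1–3, for every $S\subset[-L,L]^p$ as in Section 2.1,*
$$\big\|\Phi_S(\mathbf X)-E\Phi_S(\mathbf G)\big\|_2\le r_n:=C\,(L_0L+\Lambda L^2)\,\varepsilon_n.$$
*The same bound holds with $\mathbf G$ in place of $\mathbf X$. In particular, $|Eg(\Phi_S(\mathbf X))-Eg(\Phi_S(\mathbf G))|\le2r_n$ for every $1$-Lipschitz function $g$.*

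The powers of $d$ and $n$ cannot be improved in either case of Example 1.

**Proposition 2.** *There are universal constants $c,K>0$ with the following property. Let $p=n$ be a multiple of $d$, and take $\Sigma=I$, $S=\{(1,\dots,1)\}$ and $\mathcal L_w(y)=\sum_i\log\cosh(y_i-1)$.*

1. *If $d\le cn$, some design in Example 1(a) has $E\Phi_S(\mathbf X)-E\Phi_S(\mathbf G)\ge c\sqrt{d/n}$.*
2. *If $d\le c\sqrt n$, some design in Example 1(b) has $E\Phi_S(\mathbf X)-E\Phi_S(\mathbf G)\ge cd/\sqrt n$.*

In these examples both risks have standard deviation $O(n^{-1/2})$. When $d\to\infty$, their laws therefore separate on the scale of their fluctuations, even if their limits agree.

### 3.3. Universality of estimator

Let $\hat w_{\mathbf X}$ and $\hat w_{\mathbf G}$ be measurable minimizers of the two risks over a set $\mathcal K\subset[-L,L]^p$.

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

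1. *If $S\subset\mathcal K$ is Borel and $\Delta:=E\Phi_S(\mathbf G)-E\Phi_{\mathcal K}(\mathbf G)>0$, then $P(\hat w_{\mathbf X}\in S)\le4r_n^2/\Delta^2$.*
2. *Suppose also that $\mathcal K$ is convex and that $H(w,\mathbf G)-\frac{\lambda}{2n}|w|^2$ is almost surely convex in $w$, where $\lambda>0$. If $P(\hat w_{\mathbf G}\in\mathcal A)\ge1/2$, then for all $t>0$,*
$$P\big(\operatorname{dist}(\hat w_{\mathbf X},\mathcal A)>t\sqrt n\big)\le\frac{64r_n^2}{\lambda^2t^4}.$$

For independent sub-exponential entries, part 1 detects gaps of order $n^{-1/2}$ up to logarithms. The corresponding statements in [7, 17] require gaps larger than $n^{-1/18}$. Part 2 places every $1$-Lipschitz statistic of $\hat w_{\mathbf X}/\sqrt n$ within $O_P(\sqrt{r_n/\lambda})$ of its Gaussian median. As in those papers, an unconstrained estimator needs a separate sup-norm bound.

## 4. Outline of proof with a divergence inequality

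### 4.1. Overview

We may assume $\delta<\infty$. Set
$$Z=\sqrt n\,\mathbf X\Sigma^{-1/2},\quad \bar L=L\sqrt{\gamma M},\quad v_w=\frac{\Sigma^{1/2}w}{\bar L\sqrt n},\quad f_w(y)=\frac{\mathcal L_w(\bar Ly)}{L_0\bar L},\quad\kappa=\frac{\Lambda\bar L}{L_0}.$$
Then $|v_w|\le1$ and
$$H(w,\mathbf X)=\frac{L_0\bar L}{n}f_w(Zv_w).\tag{2}$$
The Gaussian design corresponds to a matrix $W$ of independent standard normal entries, which we take independent of $Z$.

For $a=(i,j)$, let $Z_a$ be block $j$ of row $i$, let $v_a$ be the restriction of $v$ to $B_j$, and put $z_a(v)=\langle Z_a,v_a\rangle$. There are at most $\gamma n^2$ blocks. They are independent, centered and isotropic, and for $v=v_w$,
$$\|z_a(v)\|_{\psi_1}\le\delta,\qquad\||Z_a|\|_{\psi_1}\le\delta\sqrt n.\tag{3}$$

Appendix A reduces Theorem 1 to finite families $(f_\alpha,v_\alpha)$ with three properties:

- **(R1)** Each $f_\alpha$ is smooth, its derivatives of each positive order are bounded, $|\nabla f_\alpha|_\infty\le1$, and $\nabla^2f_\alpha\preceq\kappa I$.
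- **(R2)** There is $\nu>0$ with $\nu\le|v_\alpha|\le2\nu\le1$ for all $\alpha$.
- **(R3)** The vectors $v_\alpha$ satisfy (3) and take at most $(3n)^p$ distinct values.

For $\beta>0$ and $Y\in\mathbb R^{n\times p}$, define
$$F(Y)=-\frac1\beta\log\sum_\alpha e^{-\beta f_\alpha(Yv_\alpha)},\qquad\pi_\alpha=e^{\beta(F(Y)-f_\alpha(Yv_\alpha))},\qquad u_\alpha=\nabla f_\alpha(Yv_\alpha).$$
The weights $\pi_\alpha$ sum to one, and $\nabla F=\sum_\alpha\pi_\alpha u_\alpha v_\alpha^\top$. For a family $A=(A_\alpha)$ of $n\times p$ matrices, put
$$\mathcal D[A](Y)=\operatorname{div}_Y\sum_\alpha\pi_\alpha(Y)\operatorname{diag}(u_\alpha(Y))A_\alpha.$$
The matrices $A_\alpha$ are held fixed when the divergence is taken.

We first bound $\mathcal D[A]$ by operator norms. We then connect $Z$ to $W$ by a path along which the derivative of $EF$ has exactly this form.

### 4.2. The divergence inequality

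**Lemma 4.** *Assume (R1) and (R2). Let $Y_0$ and $A_\alpha$ be deterministic, with $\|A_\alpha\|\le m$. Then for all $\beta,\sigma>0$,*
$$\big|E\,\mathcal D[A](Y_0+\sigma W)\big|\lesssim m\sqrt n\,(\sigma^{-1}+\kappa).$$

The bound involves neither $\beta$ nor the number of indices.

*Proof.* We may assume that $|u_\alpha|$ is bounded away from zero. To arrange this, append a zero row to $Y_0$ and to each $A_\alpha$, append a Gaussian row to $W$, and add $\epsilon y_{n+1}$ to each $f_\alpha$. For fixed $\beta$, the resulting divergence converges boundedly to the original one as $\epsilon\downarrow0$.

*Step 1: three identities.* Let $t_\alpha=u_\alpha v_\alpha^\top$. For bounded matrix fields $V_\alpha(Y)$ with bounded derivatives, write $\bar V=\sum_\alpha\pi_\alpha V_\alpha$ and
$$J(V)=\frac\beta2E\sum_{\alpha,\alpha'}\pi_\alpha\pi_{\alpha'}\langle V_\alpha-V_{\alpha'},t_\alpha-t_{\alpha'}\rangle.$$
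Everything is evaluated at $Y_0+\sigma W$. Since $\nabla\pi_\alpha=-\beta\pi_\alpha(t_\alpha-\bar t)$,
$$E\operatorname{div}\bar V=E\sum_\alpha\pi_\alpha\operatorname{div}V_\alpha-J(V).\tag{4}$$
Gaussian integration by parts gives
$$E\operatorname{div}\bar V=\sigma^{-1}E\langle W,\bar V\rangle.\tag{5}$$
If $V_\alpha$ depends on $Y$ only through $u_\alpha$, the chain rule gives
$$\operatorname{div}V_\alpha=\operatorname{tr}\big(\nabla^2f_\alpha\,D_u(V_\alpha v_\alpha)\big),\tag{6}$$
where $D_u$ is the Jacobian with respect to $u_\alpha$.

*Step 2: a splitting.* Suppress the index $\alpha$ and define
$$N=|u\circ u|=|u|_4^2,\qquad g=\frac{u\circ u}{N},\qquad e=\frac v{|v|}.$$
Both $g$ and $e$ are unit vectors. Set
$$V=\operatorname{diag}(u)(I-gg^\top)A(I-ee^\top).$$
The difference $\operatorname{diag}(u)A-V$ is a sum of two matrices of rank at most one, each of norm at most $m$. By (5), it contributes at most $2m\sigma^{-1}E\|W\|$ in absolute value to $E\mathcal D[A]$.

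Moreover $Vv=0$ identically in $u$, so $\operatorname{div}V=0$ by (6). Hence (4) yields
$$|E\mathcal D[A]|\le2m\sigma^{-1}E\|W\|+|J(V)|.\tag{7}$$

*Step 3: domination by a rank-one field.* Let $\Xi=(u\circ g)v^\top$. Mark a second index by primes, and put $y=u\circ u'$. Then
$$\langle V,t\rangle=0,\qquad\langle\Xi,t\rangle=N|v|^2,\qquad\langle\Xi,t'\rangle=\langle g,y\rangle\langle v,v'\rangle.$$
Using Cauchy–Schwarz in $\mathbb R^2$ for the second inequality,
$$|\langle V,t'\rangle|\le m\,|(I-gg^\top)y|\,|(I-ee^\top)v'|\le m\big(|y||v'|-\langle g,y\rangle\langle e,v'\rangle\big).$$
Since $|v|\ge\nu$, it follows that
$$\nu|\langle V,t'\rangle|\le m\big(|y||v||v'|-\langle\Xi,t'\rangle\big).$$
Add the same inequality with the two indices exchanged. As $|y|^2\le NN'$, we have $2|y||v||v'|\le N|v|^2+N'|v'|^2$. Therefore
$$\nu\,|\langle V-V',t-t'\rangle|\le m\,\langle\Xi-\Xi',t-t'\rangle,$$
and so
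$$|J(V)|\le\frac m\nu J(\Xi).\tag{8}$$

*Step 4: the rank-one field.* We have $\Xi v=|v|^2\nabla_u(N/2)$. The function $N=|u|_4^2$ is convex, and
$$\operatorname{tr}\nabla_u^2(N/2)=\sum_i(3g_i-2g_i^3)\le3\sqrt n.$$
By (6) and $\nabla^2f\preceq\kappa I$, we get $\operatorname{div}\Xi\le12\kappa\nu^2\sqrt n$. Also, $\Xi$ has rank one and norm at most $2\nu$. Equations (4) and (5) now give
$$J(\Xi)\le12\kappa\nu^2\sqrt n+2\nu\sigma^{-1}E\|W\|.$$
Combine this with (7), (8) and $E\|W\|\le\sqrt n+\sqrt p$. ∎

### 4.3. A second-order interpolation

Let $U_a$ be i.i.d. uniform on $(0,1)$, independent of $(Z,W)$. For $s>0$, put
$$\tau_a=\min(1,U_a/s),\qquad T=\min(1,1/s),\qquad\omega_a=T^2-\tau_a^2,\qquad\sigma_s^2=1-E\tau_a^2.$$
Let $Z(s)$ have blocks $\tau_aZ_a+\sigma_sW_a$, and set $\varphi(s)=EF(Z(s))$.

We have $\sigma_s^2=2s/3$ for $s\le1$ and $\sigma_s^2=1-1/(3s^2)$ for $s\ge1$. The path runs from $Z$ at $s=0$ to $W$ at $s=\infty$. Because the shrinkage is random, no density is needed for $Z_a$.

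**Lemma 5.** *Let $A_\alpha$ have blocks $\omega_az_a(v_\alpha)Z_a-(E\omega_a)v_{\alpha,a}$. Then*
$$\varphi'(s)=-\frac1{2s}E\,\mathcal D[A](Z(s)).$$

**Lemma 6.** *Assume (R1)–(R3), and suppose $s_0:=\delta^2\log^3n\le1$. For $s\ge s_0$, there is a decomposition $A=A^0+A^1$, depending only on $Z$ and $(\tau_a)$, such that*
$$E\max_\alpha\|A^0_\alpha\|\lesssim T\delta\sqrt{n\min(s,1)}\,\log^{3/2}n,\qquad|E\,\mathcal D[A^1](Z(s))|\lesssim T\delta n\log n.$$

Both lemmas are proved in Appendix B.

### 4.4. Combining the bounds

We need one elementary estimate, proved in Appendix B.1. If an $n\times p$ matrix $Q$ has independent centered rows with covariances at most $sI$, then
$$E\sup_{|v|\le1}|Qv|_1\lesssim n\sqrt s.\tag{9}$$

**Proposition 7.** *Under (R1)–(R3),*
$$\Big|E\min_\alpha f_\alpha(Zv_\alpha)-E\min_\alpha f_\alpha(Wv_\alpha)\Big|\lesssim(1+\kappa)\,n\varepsilon_n.$$

*Proof.* If $s_0>1$, apply (9) to $Z-W$. Assume now that $s_0\le1$.

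The rows of $Z(s_0)-Z$ have covariance $s_0I$. Thus (9) gives
$$|\varphi(s_0)-EF(Z)|\lesssim n\delta\log^{3/2}n.$$
For $s\ge s_0$, apply Lemma 4 to $A^0$, conditionally on $Z$ and $(\tau_a)$. Since $\sigma_s^2\ge\frac23\min(s,1)$, Lemmas 5 and 6 give
$$|\varphi'(s)|\lesssim\frac Ts(1+\kappa)\,n\delta\log^{3/2}n.$$
We have $\int_{s_0}^\infty(T/s)\,ds=1+\log(1/s_0)\lesssim\log n$, and $\varphi(s)\to EF(W)$ as $s\to\infty$. Hence $|EF(Z)-EF(W)|\lesssim(1+\kappa)n\varepsilon_n$, uniformly in $\beta$. Let $\beta\to\infty$. ∎

## 5. Application

Theorem 1 applies directly to robust regression with the losses listed in Section 2.2. Three further cases follow from it.

**Corollary 8 (non-smooth costs).** *Under Assumptions 1 and 3 and part 1 of Assumption 2,*
$$\|\Phi_S(\mathbf X)-E\Phi_S(\mathbf G)\|_2\lesssim L_0L\,(\sqrt{\varepsilon_n}+\varepsilon_n).$$

This covers the absolute and quantile losses. It also covers Gordon's cost
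$$\inf_{w\in S}\sup_{u\in\mathcal U}\{n^{-1}u^\top\mathbf Xw+Q(u,w)\}$$
for any nonempty $\mathcal U\subset[-L_0,L_0]^n$ and any bounded function $Q$.

**Corollary 9 (squared loss).** *Suppose Assumptions 1 and 3 hold and $\varepsilon_n\le1$. In (1), let $\ell_0(x)=x^2/2$, let $S\subset[-L,L]^p$ be compact, and let $R:S\to\mathbb R$ be lower semicontinuous. There is a deterministic $z$ such that, for $\mathbf V\in\{\mathbf X,\mathbf G\}$ and all $t>0$,*
$$P\Big(|\Phi_S(\mathbf V)-z|>tL\big(|\xi|_\infty+L\sqrt{\log n}\big)\varepsilon_n\Big)\lesssim t^{-2}+n^{-1}.$$

This includes the Lasso, ridge regression, SCAD and best subset selection, each restricted to a cube.

**Corollary 10 (finite moments).** *Suppose Assumptions 1–3 hold, $\|\Sigma^{-1}\|\le K$, and $\max_l\|\sqrt nX_{1,l}\|_q\le K$ for some $q>2$. With a constant depending also on $K$ and $q$,*
$$E|\Phi_S(\mathbf X)-E\Phi_S(\mathbf G)|\lesssim(L_0L+\Lambda L^2)\,\frac d{\sqrt n}\Big(\frac nd\Big)^{1/q}\log^{5/2}n.$$

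With four moments the rate is $d^{3/4}n^{-1/4}$, which is smaller than $d^{2/3}n^{-1/6}$ by the factor $(d/n)^{1/12}$.

## 6. Conclusion

For Lipschitz losses with curvature bounded above and the designs of Example 1, we have determined the worst-case rate of universality over subsets of a fixed cube, up to a factor $\log^{5/2}n$. We do not know whether this factor is needed, or whether non-smooth losses obey the same rate. We do not claim that the rates in Theorem 3 or Corollaries 8–10 are optimal.

## Appendix A. Proof of main results

### A.1. Proof of Theorem 1

By (2), it suffices to show that
$$\Big\|\inf_wf_w(Zv_w)-E\inf_wf_w(Wv_w)\Big\|_2\lesssim(1+\kappa)n\varepsilon_n.$$
The assertion for $\mathbf G$ then follows from Section 3.1.

*Finite smooth families.* The functions $Y\mapsto f_w(Yv_w)$ are uniformly Lipschitz. Choosing a minimizing sequence at each rational matrix shows that their infimum equals the infimum over a countable subfamily. By dominated convergence in $L^2$, it is enough to treat finite subfamilies. Convolution with a narrow Gaussian kernel approximates each $f_w$ uniformly and gives (R1).

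*Rounding.* Choose a maximal $1/n$-separated subset of $\{v_\alpha\}$. It has at most $(3n)^p$ points. Replace each $v_\alpha$ by a nearest point of this subset, and then by $0$ if that point has norm at most $1/n$. The functions $f_\alpha$ are left unchanged. The minimum changes by at most $(2/n)\sum_i|Z_i|$, whose $L^2$ norm is at most $2\sqrt p\lesssim n\delta$. The same holds for $W$.

*Shells.* The indices with $v_\alpha=0$ have a deterministic minimum. Divide the others into $O(\log n)$ groups according to $2^{-l}<|v_\alpha|\le2^{1-l}$. Each of these groups satisfies (R1)–(R3). Let $\Psi_l$ be the minimum over group $l$, and let $\Psi_0$ be the deterministic minimum.

Let $\hat v$ be an optimal vector for $\Psi_l(Z)$. Replacing row $Z_i$ by an independent copy $Z_i'$ increases $\Psi_l$ by at most $|\langle Z_i'-Z_i,\hat v\rangle|$. The Efron–Stein inequality [1] bounds the variance by the sum of the expected squares of these positive increments. Using (11) below,
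$$\operatorname{Var}\Psi_l(Z)\le n+E\|Z\|^2\lesssim n\log n+n\delta^2\log^4n.$$
Consequently,
$$\Big\|\min_l\Psi_l(Z)-\min_lE\Psi_l(Z)\Big\|_2\le\Big(\sum_l\operatorname{Var}\Psi_l(Z)\Big)^{1/2}\lesssim n\varepsilon_n,$$
and likewise for $W$. Proposition 7 bounds $\max_l|E\Psi_l(Z)-E\Psi_l(W)|$ by $C(1+\kappa)n\varepsilon_n$. The triangle inequality completes the proof. ∎

### A.2. Proof of Proposition 2

Let $f(x)=\log\cosh(x-1)$, and let $N$ be standard normal. The function $f'''$ is odd about $1$ and positive on $(-\infty,1)$, so $Ef'''(N)>0$.

Let $y_1,\dots,y_k$ be i.i.d. and centered, with $kEy_1^2=1$ and $|y_1|\le b\le1$. Then $1/k\le b^2$. Replace the summands one at a time by $N(0,1/k)$ variables and expand to fourth order. This gives
$$Ef\Big(\sum_jy_j\Big)-Ef(N)=\frac{Ey_1^3}6\sum_jEf'''(V_j)+O(b^2),$$
where $V_j$ is the hybrid sum with its $j$th term omitted. The same replacement to third order gives $Ef'''(V_j)=Ef'''(N)+O(b)$. Since $k|Ey_1^3|\le b$,
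$$Ef\Big(\sum_jy_j\Big)-Ef(N)=\frac{kEy_1^3}{6}Ef'''(N)+O(b^2).\tag{10}$$

Take $k=n/d$. Let the blocks of $\sqrt nX_i$ be independent copies of
$$\zeta\mathbf 1+(I-\mathbf 1\mathbf 1^\top/d)\epsilon,$$
where $\epsilon$ is uniform on $\{\pm1\}^d$ and $\zeta$ is independent and centered with variance $1/d$. These blocks are isotropic, and each contributes $y=d\zeta/\sqrt n$ to $X_i^\top\mathbf 1$.

For part 1, let $\sqrt d\,\zeta$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. The blocks are uniformly sub-Gaussian, $b=2\sqrt{d/n}$, and $kEy^3=\frac32\sqrt{d/n}$.

For part 2 with $d\ge2$, let $\zeta$ equal $1$ with probability $1/(d+1)$ and $-1/d$ otherwise. The coordinates are bounded by $3$, $b=d/\sqrt n$, and $kEy^3=(d-1)/\sqrt n$. For $d=1$, use the first design.

In each case $kEy^3\ge b/2$, so (10) proves the claim when $b$ is small enough. ∎

### A.3. Proof of Theorem 3

If $\hat w_{\mathbf X}\in S$, then $\Phi_S(\mathbf X)-\Phi_{\mathcal K}(\mathbf X)=0$. By Theorem 1, this difference is within $2r_n$ of $\Delta$ in $L^2$. Markov's inequality gives part 1.

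For part 2, take $S=\{w\in\mathcal K:\operatorname{dist}(w,\mathcal A)>t\sqrt n\}$, which we may assume nonempty. The difference $\Phi_S(\mathbf G)-\Phi_{\mathcal K}(\mathbf G)$ is nonnegative. By strong convexity, it is at least $\lambda t^2/2$ when $\hat w_{\mathbf G}\in\mathcal A$. Hence $\Delta\ge\lambda t^2/4$, and part 1 applies. ∎

## Appendix B. Proof of lemmas

### B.1. Preliminaries

Let $\epsilon_a$ be independent uniform signs. We use three standard inequalities.

- *Symmetrization* [1, Chapter 11]. For independent integrable processes $(y_{a,t})_t$,
$$E\sup_t\sum_a(y_{a,t}-Ey_{a,t})\le2E\sup_t\sum_a\epsilon_ay_{a,t}.$$
- *Contraction* [1, Chapter 11]. For deterministic $y_{a,t}$ and a $1$-Lipschitz function $h$ with $h(0)=0$,
$$E\sup_t\sum_a\epsilon_ah(y_{a,t})\le E\sup_t\sum_a\epsilon_ay_{a,t}.$$
- *Matrix moment inequality* [16]. If $Q=\sum_aQ_a$ is a sum of independent centered $n\times p$ matrices, then
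$$E\|Q\|^2\lesssim\log(n+p)\max\{\|EQQ^\top\|,\|EQ^\top Q\|\}+\log^2(n+p)\,E\max_a\|Q_a\|^2.$$

The first two bound the left side of (9) by
$$n\sqrt s+2E\Big|\sum_i\epsilon_iQ_i\Big|\le n\sqrt s+2\sqrt{nps},$$
where $Q_i$ are the rows. This proves (9).

By (3), $E\max_a|Z_a|^2\lesssim n\delta^2\log^2n$. Let $Q$ have blocks $x_aZ_a$, where the $x_a$ are i.i.d., independent of $Z$, and bounded in absolute value by $b$. The third inequality gives
$$(E\|Q\|^2)^{1/2}\lesssim\|x_a\|_2\sqrt{n\log n}+b\,\delta\sqrt n\log^2n.\tag{11}$$

### B.2. Proof of Lemma 5

The variable $\tau_a$ has density $s$ on $(0,T)$. Any remaining mass is at $1$, where $\omega_a=0$. For $h\in C^2[0,1]$ with $h'(0)=0$, direct differentiation and integration by parts give
$$\frac d{ds}Eh(\tau_a)=-\int_0^Txh'(x)\,dx=-\frac12\int_0^T(T^2-x^2)h''(x)\,dx=-\frac1{2s}E[\omega_ah''(\tau_a)].\tag{12}$$
Taking $h(x)=x^2$ shows that $(\sigma_s^2)'=E\omega_a/s$.

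Now let $h(x)$ be the expectation of $F(Z(s))$ with $\tau_a$ set equal to $x$. At $x=0$ the matrix is independent of the centered vector $Z_a$, so $h'(0)=0$. Differentiate $\varphi$ in the law of each $\tau_a$ using (12), and in $\sigma_s^2$ using Gaussian integration by parts. This yields
$$\varphi'(s)=-\frac1{2s}\sum_aE\big[\omega_aZ_a^\top\nabla_a^2F\,Z_a-(E\omega_a)\operatorname{tr}\nabla_a^2F\big].$$
The differentiations are justified because the derivatives of $F$ are bounded for fixed $\beta$. For $a=(i,j)$ we have $\nabla_aF=\sum_\alpha\pi_\alpha u_{\alpha,i}v_{\alpha,a}$. The last sum is therefore $E\mathcal D[A](Z(s))$. ∎

### B.3. Proof of Lemma 6

Let $\chi_a(v)$ be $z_a(v)$ clipped to $[-b,b]$, where $b=2\delta\log n$. Put $\rho_a(v)=z_a(v)-\chi_a(v)$. By (3),
$$Ee^{|\rho_a(v)|/\delta}\le1+2n^{-2},\qquad E|\rho_a(v)|\le2\delta n^{-2},\qquad E\rho_a(v)^2\le4\delta^2n^{-2}.\tag{13}$$
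Let $A^1_\alpha$ have blocks $\omega_a\rho_a(v_\alpha)Z_a$, and put $A^0=A-A^1$.

*The contribution of $A^1$.* For $a=(i,j)$, let $h_a(x)$ be the expectation of $\sum_\alpha\pi_\alpha u_{\alpha,i}\rho_a(v_\alpha)$ at $Z(s)$, with $\tau_a$ set equal to $x$. Differentiation in $x$ is differentiation along $Z_a$. Block $a$ therefore contributes
$$E[\omega_ah_a'(\tau_a)]=-sT^2h_a(0)+2s\int_0^Txh_a(x)\,dx$$
to $E\mathcal D[A^1]$.

At $x=0$, both $\pi_\alpha$ and $u_\alpha$ are independent of $Z_a$, so $|h_a(0)|\le2\delta n^{-2}$. The integral term is at most $2TE\sum_\alpha\pi_\alpha|\rho_a(v_\alpha)|$ in absolute value. Since $sT^2\le T$,
$$|E\mathcal D[A^1]|\le2\gamma T\delta+2TE\max_\alpha\sum_a|\rho_a(v_\alpha)|.$$
By Jensen's inequality, independence, (13) and (R3), the last expectation is at most $\delta(p\log(3n)+2\gamma)$. This proves the second bound.

*The mean of $A^0$.* Its blocks are $-(E\omega_a)E[\rho_a(v_\alpha)Z_a]$. Isotropy and (13) bound each block in norm by $2(E\omega_a)\delta/n$. Passing through the Frobenius norm gives
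$$\|EA^0_\alpha\|\lesssim\eta\delta,\qquad\text{where }\eta:=\|\omega_a\|_2\le T^2\sqrt{\min(s,1)}.$$

*The fluctuation of $A^0$.* Let $x$ and $y$ range over $1/4$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^p$, of sizes at most $9^n$ and $9^p$. For $a=(i,j)$, put
$$\zeta_a(x,y)=\omega_ax_i\langle Z_a,y_a\rangle,\qquad c_a(v)=\chi_a(v)/b\in[-1,1].$$
Then $\sum_aE\zeta_a^2=\eta^2$. The net bound for the operator norm and symmetrization give
$$E\max_\alpha\|A^0_\alpha-EA_\alpha^0\|\le4b\,\Gamma,\qquad\Gamma:=E\max_{v,x,y}\sum_a\epsilon_ac_a(v)\zeta_a(x,y).$$
There are at most $e^D$ triples $(v,x,y)$, where $D=p\log(3n)+(n+p)\log9\lesssim n\log n$.

For each triple and each $\mu>0$, averaging over the signs gives
$$E_\epsilon\exp\Big(\mu\sum_a\epsilon_ac_a\zeta_a-\sum_a\log\cosh(\mu\zeta_a)\Big)\le1.$$
Summing over the triples and applying Jensen's inequality,
$$\mu\Gamma\le D+E\max_{x,y}\sum_a\log\cosh(\mu\zeta_a).$$
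The right side no longer involves $v$. The function $\log\cosh z$ is $1$-Lipschitz and at most $z^2/2$. Symmetrization and contraction thus bound the last expectation by $\mu^2\eta^2/2+2\mu E\|Q\|$, where $Q$ has blocks $\epsilon_a\omega_aZ_a$.

Take $\mu=\sqrt D/\eta$ and apply (11). This gives
$$\Gamma\lesssim\eta\sqrt{n\log n}+T^2\delta\sqrt n\log^2n\lesssim T^2\sqrt{n\min(s,1)\log n},$$
where the last step uses $\min(s,1)\ge\delta^2\log^3n$. Multiplying by $4b$ and adding the mean proves the first bound. ∎

## Appendix C. Proof for applications

### C.1. Proof of Corollary 8

Define
$$\mathcal L_w^\Lambda(y)=\inf_z\Big\{\mathcal L_w(y-z)+\frac\Lambda2|z|^2\Big\}.$$
This function satisfies both parts of Assumption 2, and $0\le\mathcal L_w-\mathcal L_w^\Lambda\le nL_0^2/(2\Lambda)$. Theorem 1 therefore bounds the error by
$$\frac{L_0^2}{\Lambda}+C(L_0L+\Lambda L^2)\varepsilon_n.$$
Choose $\Lambda=L_0/(L\sqrt{\varepsilon_n})$. ∎

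### C.2. Proof of Corollary 9

Fix $w\in S$. The block contributions to $X_i^\top w/L$ are independent and centered, have $\psi_1$ norm at most $\delta$, and have total variance at most $\gamma M$. Clip them at $3\delta\log n\le3\log^{-3/2}n$. This changes the sum with probability $O(n^{-2})$ and changes its mean by $O(n^{-2})$. Bernstein's inequality then gives
$$P\big(|X_i^\top w|>CL\sqrt{\log n}\big)\lesssim n^{-2}.\tag{14}$$
The same bound holds for $\mathbf G$.

Let $h=|\xi|_\infty+CL\sqrt{\log n}$, and replace the squared loss by the Huber loss with threshold $h$. Let $\hat w$ minimize the Huber risk. Let $\hat w^{(i)}$ be a measurable minimizer of that risk with its $i$th term removed. Comparing the two optimality inequalities shows that the $i$th loss at $\hat w$ is at most its value at $\hat w^{(i)}$. Thus
$$|\xi_i-X_i^\top\hat w|\le|\xi_i-X_i^\top\hat w^{(i)}|.$$

Since $\hat w^{(i)}$ is independent of $X_i$, (14) shows that all residuals at $\hat w$ lie in $[-h,h]$ with probability $1-O(1/n)$. On this event the two risks agree at $\hat w$. The squared risk dominates the Huber risk everywhere, so their minima coincide.

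Apply Theorem 1 with $L_0=h$ and $\Lambda=1$, and let $z$ be the expected minimum of the Gaussian Huber risk. Markov's inequality finishes the proof. ∎

### C.3. Proof of Corollary 10

We have $\||Z_a|\|_q\lesssim\sqrt d$. Put $h=\sqrt d\,(n/d)^{1/q}$. Then
$$s:=\max_aE\big[|Z_a|^2\mathbf 1\{|Z_a|>h\}\big]\lesssim d\,(n/d)^{(2-q)/q}=\frac{h^2d}{n}.$$
Let $Z_a'$ be the centered version of $Z_a\mathbf 1\{|Z_a|\le h\}$. Then
$$\operatorname{Cov}(Z_a-Z_a')\preceq sI,\qquad0\preceq I-\operatorname{Cov}Z_a'\preceq2sI.$$
Obtain $\tilde Z_a$ by adding to $Z_a'$ an independent centered Gaussian vector with covariance $I-\operatorname{Cov}Z_a'$.

The design $\tilde Z\Sigma^{1/2}/\sqrt n$ satisfies Assumptions 1 and 3, and its value of $\delta$ is $O(h\sqrt{d/n})$. The rows of $Z-\tilde Z$ have covariance at most $3sI$. By (2) and (9), replacing $Z$ by $\tilde Z$ changes $\Phi_S$ by $O(L_0Lh\sqrt{d/n})$ in $L^1$. Theorem 1 applied to the new design gives the result. ∎
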